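# A Birthday Bound for Batched Event-Based Backpropagation in Recurrent Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The EventProp algorithm of Wunderlich and Pehle computes exact gradients in a fully connected network of $N$ leaky integrate-and-fire neurons by reading $N-1$ weights per spike. Conventional backpropagation shares each weight it reads among all $B$ trials of a batch. We determine how much sharing is possible in an exact backward pass that is event-based, meaning that it returns each spike's error before consulting the stored states of earlier spikes in that trial. We assume independent Poisson spike trains, sufficiently long trials, $B$ small compared with $N$, and smooth operations on real-valued words. The working memory is much larger than $NB$ and much smaller than $N^2$. The number of weight reads can then be reduced by a factor $\beta_B\sim\sqrt{\pi B/2}$, and asymptotically by no more. Here $\beta_B$ is the expected number of people needed for a shared birthday in a year of $B$ days. Re-encoding the weights gains less than a further factor of two. For $B\le N^{0.32}$ and unlimited memory, the optimal number of arithmetic operations per spike for such a pass is $N^{1+o(1)}/\sqrt B$. The lower bounds rely on no complexity-theoretic conjecture.

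## 1 Introduction

How often must a synaptic weight be fetched from memory to backpropagate a batch through a spiking network? On a time grid, once per time step suffices, whatever the batch size. Wunderlich and Pehle [1] showed that the grid can be dropped: their algorithm, EventProp, obtains the exact gradient by passing errors only at spikes. It replaces a matrix-vector product per time step by an inner product per spike, which is the basis of its computational appeal.

Different trials spike at different times, however, so their inner products need different weights at different moments. The weight traffic of EventProp therefore grows in proportion to the batch size. We ask how far the savings from events and the savings from batches can be combined.

### Sharing Weights between Asynchronous Trials

Follow the synapse from neuron $i$ to neuron $j$ through the backward pass. An error produced at a spike of $j$ need not cross this synapse at once. It can wait until the pass reaches a spike of $i$ in the same trial. Errors from other trials accumulate in the meantime, and one read of the weight serves them all.

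Measure time in mean interspike intervals. During a short time $x$, a given trial contains a spike of $j$ followed by a spike of $i$ with probability about $x^2/2$. One of $B$ trials therefore forces a read after a time of order $B^{-1/2}$. Two spikes must fall in the same trial, as two birthdays must fall on the same day.

### The Birthday Bound

We prove that, for independent Poisson spike trains, this waiting strategy is asymptotically optimal among event-based backward passes, including its constant. The competing algorithms may know all spike times in advance and use them to advance the trials at different speeds. They may compute for free and keep any $o(N^2)$ smooth functions of the weights in working memory. Their main restriction is that they return the errors of each trial in order, without first consulting the neuron states stored at spikes they have not reached. We also give lower bounds when they may look a limited distance ahead.

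The order $\sqrt B$ of the saving persists for re-encoded weights and for a broad class of independent non-Poisson spike trains. For $B\le N^{0.32}$ it also governs the number of arithmetic operations, up to a factor $N^{o(1)}$. EventProp is thus optimal in this class up to a constant for one trial, but can be improved by a power of $N$ when $B$ is a small power of $N$.

### Previous Work

Recursions for spike-time gradients go back to [2, 3], and [1] gave their adjoint form. EventProp has since been implemented on GPUs [4] and extended to delays [5]. SparseProp [6] lowers the cost per spike in sparse networks, but still visits every synapse of the firing neuron. Associative scans accelerate exact training of feed-forward networks [7], where recurrence is left as a challenge. Batched simulation is studied in [8], and lazy synaptic updates in [9]. Postponing spike exchange until the minimal delay expires is standard [10]. We know of no earlier lower bound on the weight traffic of a batched exact backward pass.

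The closest lower bound is due to Frandsen, Hansen and Miltersen [11], who show that dynamic matrix-vector multiplication needs $\Omega(N)$ algebraic operations per request in the worst case. This anticipates the order of our bound for $B=1$. The dependence on $B$ and the sharp constant are what we add.

Our proof cuts a computation into windows, as in [12, 13], and measures information by the rank of a derivative, as in [14]. Read-only matrices with a small side memory are studied in [15]. A square-root law for disjoint random intervals appears in [16]; here the algorithm can move the intervals by choosing its schedule. Our blocked algorithm adapts the combination of blocks and fast matrix multiplication used for dominance products [17].

## 2 Results

We fix the network and the cost model before stating the bounds. All proofs are in Section 4.

### 2.1 Network and Backward Pass

We use the network of [1]. Between spikes,

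$$\tau_{\rm mem}\dot V=-V+I,\qquad \tau_{\rm syn}\dot I=-I,$$

and we take $\tau_{\rm mem}\ne\tau_{\rm syn}$. When $V_i$ reaches the threshold $\vartheta>0$, it is reset to zero and $w_{ji}$ is added to $I_j$ for every $j\neq i$. The network starts at rest and is driven by external input spikes during $[0,T]$. A unit jump in current causes the voltage response

$$K(t)=\frac{\tau_{\rm syn}}{\tau_{\rm mem}-\tau_{\rm syn}}\left(e^{-t/\tau_{\rm mem}}-e^{-t/\tau_{\rm syn}}\right),\qquad t\ge 0.$$

Number the spikes of a trial backwards, $t_1>t_2>\cdots$. Spike $k$ is fired by neuron $n(k)$, whose voltage reaches threshold with *slope* $s_k>0$. The slope is equivalent to the synaptic current that EventProp stores at the spike.

Let the loss $\mathcal L$ be a smooth function of the spike times, and put $g_k=\partial\mathcal L/\partial t_k$. EventProp computes the *errors* $e_k$ defined by

$$s_ke_k=g_k+\sum_{m<k}C_{km}e_m,\qquad
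C_{km}=\begin{cases}w_{n(m)n(k)}\,K'(t_m-t_k),&n(m)\ne n(k),\\[2pt] \dfrac{\vartheta}{\tau_{\rm mem}}\,e^{-(t_m-t_k)/\tau_{\rm mem}},&n(m)=n(k).\end{cases}\tag{1}$$

The jump of its adjoint variable $\lambda_V$ at spike $k$ is $e_k/\tau_{\rm mem}$. The gradient with respect to the recurrent weights is

$$\frac{d\mathcal L}{dw_{ji}}=-\sum_{\substack{m<k\\ n(m)=j,\ n(k)=i}}K(t_m-t_k)\,e_m.\tag{2}$$

A batch consists of $B$ trials with the same weight matrix $W$, and their gradients are added. The *raster* lists the time, neuron and trial of every spike. In a *Poisson raster*, the $NB$ spike trains are independent Poisson processes of rate $\nu$.

A spike at time $t$ has *position* $u=\nu(T-t)$. The backward pass thus runs from position $0$ to position $r=\nu T$. The expected number of spikes is $S=NBr$, and EventProp reads $(N-1)S$ weights on average.

### 2.2 Event-Based Algorithms

An algorithm may be designed for one particular raster and one particular $g$. Its inputs are $W$ and the slopes $s$. Like recursion (1), it has no access to the external drive. It has a store and $M$ real registers, which may initially hold any smooth functions of $W$. It is a finite tree of the following instructions.

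- **Compute:** apply a smooth map with open domain to the registers, or branch on the sign of a register.
- **Read:** copy one cell of the store into a register.
- **Fetch:** copy one slope into a register.
- **Emit:** output a register as the error of the next spike of some trial.

Only reads are charged. The cost of an algorithm is its largest number of reads on any input. A *plain store* is read-only and holds one weight per cell. A *coded store* initially holds any finite number of smooth functions of $W$, and registers can be written to it for free.

The *clock* $x_b$ of trial $b$ is the position of its next unemitted spike, or $r$ if none remains. An algorithm has *look-ahead* $\ell\ge0$ if it fetches slopes of trial $b$ only at positions up to $x_b+\ell$. It is *event-based* if $\ell=0$. This covers every method that uses a stored slope only when it applies the jump rule of [1] at that spike, however the synaptic sum in the rule is obtained.

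We call an algorithm *exact* if it emits the errors (1) for all $(W,s)$ in some nonempty open set, however small. By Lemma 6, this is necessary for being correct on all forward passes with the given raster. Our own algorithms are correct on all inputs.

**In all lower bounds we assume that every $g_k$ is nonzero**, as it is when the loss is the sum of all spike times.

### 2.3 The Optimal Number of Reads

Define

$$\beta_B=\sum_{k=0}^{B}\frac{B!}{(B-k)!\,B^k},\qquad \mu=\beta_B+B\ell .$$

The number $\beta_B$ is the expected number of uniform draws from $B$ objects up to and including the first repetition. It satisfies $\beta_B=\sqrt{\pi B/2}+2/3+O(B^{-1/2})$ [18].

We let $N\to\infty$ and allow $B,r,M,\ell$ to depend on $N$, subject to

$$M=o(N^2),\qquad B\log(2+Br)=o(N),\qquad Br/\mu\to\infty.\tag{3}$$

For $\ell=0$, the last condition says that $r\sqrt B\to\infty$. Both a fixed batch of long trials and a growing batch of trials of fixed length are allowed. "With high probability" means with probability $1-o(1)$ over the raster.

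**Theorem 1 (birthday bound).** *Consider a Poisson raster, a plain store and conditions (3).*

*(a) With high probability, every exact algorithm with look-ahead $\ell$ costs at least $(1-o(1))\,NS/(\beta_B+B\ell)$ reads.*

*(b) If $NB=o(M)$, the event-based Algorithm 1 has expected cost at most $(1+o(1))\,NS/\beta_B$. It also yields the gradient, using $o(NS/\beta_B)$ expected additions to an output array.*

To describe the algorithm, put $p_m=(e^{-t_m/\tau_{\rm mem}},e^{-t_m/\tau_{\rm syn}})$. There are vectors $\kappa_k,\kappa_k',\rho_k\in\mathbb R^2$, depending only on $t_k$, such that for $m<k$

$$K(t_m-t_k)=\kappa_k\cdot p_m,\qquad K'(t_m-t_k)=\kappa'_k\cdot p_m,\qquad \frac{\vartheta}{\tau_{\rm mem}}e^{-(t_m-t_k)/\tau_{\rm mem}}=\rho_k\cdot p_m.$$

For each neuron $i$ and trial $b$ we keep two vectors $\Lambda_{ib},A_{ib}\in\mathbb R^2$, initially zero. We also keep a buffer of recent errors.

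A newly emitted error of neuron $j$ is *pending* on every synapse $(j,i)$ with $i\ne j$. To *serve* the synapse $(j,i)$, read $w_{ji}$ once. Then, for each error $e_m$ pending on it, add $w_{ji}e_mp_m$ to $A_{ib}$, where $b$ is the trial of that error. These errors are no longer pending on that synapse.

> **Algorithm 1: Lazy backward pass.** Take the spikes of all trials in order of increasing position. For spike $k$, fired by neuron $i$ in trial $b$:
>
> 1. Serve each synapse $(j,i)$ on which an error of trial $b$ is pending.
> 2. Emit $e_k=(g_k+\kappa'_k\cdot A_{ib}+\rho_k\cdot\Lambda_{ib})/s_k$. Put it in the buffer and add $e_kp_k$ to $\Lambda_{ib}$.
> 3. If the buffer holds $\lfloor M/2\rfloor$ errors, serve all synapses and empty the buffer.

The raster determines which errors are pending, so this bookkeeping occupies no registers in our model.

### 2.4 Coded Weights and Other Spike Statistics

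One might hope to do much better by storing combinations of weights, or by writing intermediate results to a large memory. The next theorem rules this out.

**Theorem 2.** *Consider a coded store and conditions (3).*

*(a) For a Poisson raster, with high probability every exact algorithm with look-ahead $\ell$ costs at least*

$$\left(1-e^{-\pi/4}-o(1)\right)\frac{NS}{\beta_B+B\ell}$$

*reads. The constant $1-e^{-\pi/4}$ exceeds $0.544$.*

*(b) Fix $0<\gamma\le1$. Suppose that the $NB$ spike trains are finite and independent, and that no fixed position is a spike with positive probability. Suppose that each train has a spike in each subinterval of $[0,r]$ of length $x\le 1$ with probability at least $\gamma x$. Then with high probability every exact event-based algorithm costs at least $(\gamma^2/15-o(1))\,N^2r\sqrt B$ reads.*

Part (b) includes periodic firing with independent uniform phases. With $r=1$ and $B\to\infty$, it also includes codes in which every neuron fires once, at an independent uniform time.

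### 2.5 Arbitrary Rasters and Arithmetic Cost

A simpler algorithm attains the order $\sqrt B$ without statistical assumptions and without tracking pending errors. It cuts each trial into blocks of $\lceil N\sqrt{2/B}\rceil$ spikes. It treats pairs of spikes within a block directly, and passes errors between blocks by one matrix product for the whole batch.

**Theorem 3.** *For every raster with distinct spike times and at most $S_0$ spikes per trial, an exact event-based algorithm with a plain store and $O(NB)$ registers costs at most $\sqrt{2B}\,NS_0$ reads. If $B\le N^{0.32}$ and memory is unlimited, an event-based algorithm computes all errors and the gradient in $\sqrt B\,S_0N^{1+o(1)}+N^{2+o(1)}$ arithmetic operations.*

EventProp uses order $BNS_0$ operations when every trial has $S_0$ spikes. When counting operations, we charge one unit for each smooth operation on at most two operands and for each test. Smooth preprocessing of $W$ remains free.

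**Corollary 4.** *Consider a Poisson raster with $B\log(2+Br)=o(N)$ and $r\sqrt B\to\infty$. With high probability, every exact event-based algorithm needs at least $0.27\,NS/\beta_B$ operations, even with unlimited memory. If also $B\le N^{0.32}$, the optimal number of operations per spike is $N^{1+o(1)}/\sqrt B$.*

| Batch size $B$ | 1 | 32 | 256 | 1024 |
|---|---|---|---|---|
| Guaranteed by blocks, $\sqrt{B/2}$ | 0.7 | 4.0 | 11.3 | 22.6 |
| Optimum with a plain store, $\beta_B$ | 2.0 | 7.8 | 20.7 | 40.8 |
| Upper limit with a coded store | 3.7 | 14.3 | 38.1 | 75.0 |

*Table 1. Factors by which an event-based pass can reduce the weight reads of EventProp on Poisson rasters. The entries are values of the asymptotic formulas, not measurements.*

### 2.6 Transmission Delays

A delay lets errors wait longer, and its benefit can also be determined exactly.

**Theorem 5.** *Suppose that every recurrent spike arrives after a delay $d$, with $\delta=\nu d\le1$. Consider a Poisson raster and a plain store. Assume $NB=o(M)$ and conditions (3) with $\mu=\beta_B+B\delta$. With high probability, the least cost of an exact event-based algorithm is*

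$$(1+o(1))\,\frac{NS}{\beta_B+B\delta}.$$

## 3 Discussion

For asynchronous activity, events and batches combine only in part. A dense pass with time step $\Delta t$ reads each weight $1/\Delta t$ times per unit time, and EventProp reads it $\nu B$ times. In the regime of Theorem 1, the best event-based pass reads it $\nu B/\beta_B\sim\nu\sqrt{2B/\pi}$ times. The batch size at which events lose their advantage in weight traffic thus moves from $(\nu\Delta t)^{-1}$ to about $(\pi/2)(\nu\Delta t)^{-2}$. By Theorem 5, a delay changes the order of the saving only when it is large compared with $B^{-1/2}$ interspike intervals.

Some assumption on the activity is needed. If all trials have the same spike times, every read can be shared by all $B$ of them. Recurrence matters too, since a feed-forward network can be processed one layer at a time.

The lower bounds concern exact computation with real-valued words. They do not cover approximate errors, or bit-level methods such as those available for Boolean matrices [19]. Nor do they cover algorithms that use all slopes in advance or that avoid producing the individual errors. The upper bounds concern only the backward pass, and the operation count in Theorem 3 relies on asymptotically fast matrix multiplication. For a coded store, we leave open where the optimal constant lies between $1-e^{-\pi/4}$ and $1$.

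## 4 Methods

### 4.1 Spike Errors and Attainable Inputs

The threshold condition for spike $m$ is

$$\vartheta=V^{\rm ext}_{n(m)}(t_m)+\sum_{\substack{k>m\\ n(k)\ne n(m)}}w_{n(m)n(k)}K(t_m-t_k)-\vartheta\sum_{\substack{k>m\\ n(k)=n(m)}}e^{-(t_m-t_k)/\tau_{\rm mem}},$$

where $V^{\rm ext}$ is the response to the external drive. Write $F_m$ for the right-hand side and $D=\operatorname{diag}(s)$. Let $C$ be the strictly lower triangular matrix in (1).

The Jacobian of $F$ with respect to the spike times is $D-C^\top$. The implicit function theorem gives $d\mathcal L/dw_{ji}=-e\cdot\partial F/\partial w_{ji}$, where $(D-C)e=g$. These are (1) and (2).

Call a raster *generic* if its times are distinct and lie in $(0,T)$, and if $K'(t_m-t_k)\ne0$ whenever $m<k$ are spikes of different neurons in one trial. Since $K'$ has only one zero, all our random rasters are almost surely generic.

**Lemma 6.** *For every generic raster there is a number $s_*$ with the following property. For every $W$ and every choice of slopes $s_k>s_*$, suitable external input spikes make the network produce exactly this raster with these slopes.*

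*Proof.* Choose $\zeta_*>0$ smaller than the time at which $K$ peaks, and smaller than half of every gap between $0$, $T$ and the spike times. We construct the input of each trial forwards in time, keeping all voltages equal to zero immediately after each spike. Each input spike has its own weight.

Suppose a neuron has voltage zero and current $I_0$. After a time $a$, give it an input of weight $-I_0K(2a)/K(a)$. Its voltage is zero again at time $2a$, when a second input cancels its current. The ratio $K(2a)/K(a)$ stays bounded as $a\to0$, so the voltage stays below threshold for small $a$. In this way all neurons return to rest during the first half of the gap.

To produce the next spike $k$, give neuron $n(k)$ an input of weight $\vartheta/K(\zeta)$ at time $t_k-\zeta$, where $0<\zeta<\zeta_*$. Its voltage rises monotonically and reaches threshold at $t_k$ with slope $\vartheta K'(\zeta)/K(\zeta)$. This slope is continuous in $\zeta$ and tends to infinity as $\zeta\to0$, so it takes every sufficiently large value. ∎

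### 4.2 Weights Needed in a Window

Fix a generic raster and an exact algorithm.

**Fixing the execution.** Each $e_k$ is a rational function of $(W,s)$. It is not identically zero, because $s_ke_k\to g_k\ne0$ when all other slopes tend to infinity. We may therefore shrink the open set of inputs so that no error vanishes on it.

Next, follow the instruction tree from its root. Each tested quantity is continuous in $(W,s)$. It either vanishes on the current open set or has a constant nonzero sign on a nonempty open subset. After finitely many restrictions, we obtain a nonempty open set $\Omega$ on which the algorithm executes one fixed sequence of instructions. We count the reads in this sequence.

**Progress.** Let the clocks move continuously between instructions: from zero to their initial values, and after each emission to the next value. Their sum $y=\sum_bx_b$ increases from $0$ to $Br$, and we call it the *progress*. This defines a coordinatewise nondecreasing path $x(y)$, the *schedule*. Every instruction is executed at a definite progress.

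A synapse $(j,i)$ is *due* in the open window $(y,y')$ if some trial $b$ has a spike of $j$ at position $u$ and a spike of $i$ at position $u'$ with

$$x_b(y)+\ell<u<u'<x_b(y').$$

**Lemma 7.** *Let $\mathcal D$ be the set of synapses due in a window. With a coded store, the window contains at least $|\mathcal D|-M$ reads. With a plain store, all but at most $M$ of the weights in $\mathcal D$ are read in the window.*

*Proof.* Let $J$ consist of the spikes, over all trials $b$, with positions in $(x_b(y)+\ell,\,x_b(y'))$. Their errors are emitted in the window, and none of their slopes is fetched before it.

Suppose the window contains $R$ reads. Let $z$ list the contents, just before the window, of the registers and of all cells that are read in the window. Then $z$ has at most $M+R$ entries. It is a smooth function of $(W,s)$ on $\Omega$, and $\partial z/\partial s_J=0$. Composing the instructions of the window gives

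$$e_J=\Phi(z,s),$$

where $\Phi$ is smooth on an open set containing all attained arguments. Consequently

$$X:=\frac{\partial e_J}{\partial s_J}=\frac{\partial\Phi}{\partial s_J}(z,s)$$

is also a smooth function of $(z,s)$.

Regard $D$ and $C$ as block diagonal matrices with one block per trial. Differentiating $(D-C)e=g$ gives

$$\partial e/\partial s=-(D-C)^{-1}\operatorname{diag}(e).$$

The matrix $D-C$ is triangular, and $J$ is a run of consecutive spikes in each trial. Inversion therefore commutes with restriction to $J$, so

$$X=-(D_{JJ}-C_{JJ})^{-1}\operatorname{diag}(e_J).$$

No error vanishes on $\Omega$, so $X$ is invertible and

$$C_{JJ}=D_{JJ}+\operatorname{diag}(e_J)X^{-1}.$$

Each weight in $\mathcal D$ appears as an entry of $C_{JJ}$, multiplied by a known nonzero value of $K'$. Hence

$$w_{\mathcal D}=\Psi\bigl(z(W,s),s\bigr)\tag{4}$$

on $\Omega$, for a map $\Psi$ that is smooth near the attained arguments.

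Differentiate (4) with respect to $w_{\mathcal D}$. The identity matrix of size $|\mathcal D|$ factors through a space of dimension at most $M+R$, which proves the first claim.

For a plain store, restrict (4) to the weights of $\mathcal D$ that are not read in the window, and differentiate with respect to them. The cells that are read have derivative zero. The identity matrix now factors through the $M$ registers alone. ∎

### 4.3 Controlling All Schedules at Once

The schedule may depend on the raster, so we need an estimate that holds for all schedules simultaneously.

Fix an integer $q\ge1$ and $0<\varepsilon<1$, and let $\eta\ge\varepsilon/B$. A *chain* is a coordinatewise nondecreasing sequence $x^0,\dots,x^q$ in $[0,r]^B$. Let $\tilde x^a$ be $x^a$ with each coordinate rounded down to a multiple of $\eta$.

For $0\le a<a'\le q$, the synapse $\sigma=(j,i)$ is *marked* in $(a,a')$ if some trial $b$ has a spike of $j$ at $u$ and a spike of $i$ at $u'$ with

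$$\tilde x^a_b+\eta+\ell<u<u'<\tilde x^{a'}_b.\tag{5}$$

If the chain lies on the schedule, a marked synapse is due in the corresponding window. Let $Z_\sigma\le q$ be the largest number of disjoint open intervals $(a,a')$ in which $\sigma$ is marked. Expectations of $Z_\sigma$ are always taken with the chain held fixed.

**Lemma 8.** *If the spike trains are independent and (3) holds, then with high probability every chain satisfies*

$$\sum_\sigma Z_\sigma\ge\sum_\sigma\mathbb E Z_\sigma-\varepsilon N(N-1).$$

*Proof.* We use McDiarmid's inequality [20]. If a function of $N$ independent variables changes by at most $c$ when one variable is changed, then it falls more than $v$ below its mean with probability at most $\exp(-2v^2/(Nc^2))$.

Take as one variable all the spikes of one neuron. Changing it affects only $2(N-1)$ synapses, so $c=2q(N-1)$. A fixed chain therefore fails with probability at most $\exp(-\varepsilon^2N/(2q^2))$.

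The variables $Z_\sigma$ depend only on the rounded chain. There are at most $(1+Br/\varepsilon)^{B(q+1)}=e^{o(N)}$ rounded chains, and a union bound completes the proof. ∎

**Poisson spike trains.** In an interval of length $x$, the probability that no spike of $j$ is followed by a spike of $i$ is

$$\phi(x)=\sum_{v\ge0}e^{-2x}\frac{(2x)^v}{v!}\,\frac{v+1}{2^v}=(1+x)e^{-x}.$$

Indeed, exactly $v+1$ of the $2^v$ labelings of $v$ spikes place all spikes of $i$ first. For real $y$, define

$$G(y)=\phi\bigl((y/B-\ell)_+\bigr)^B.$$

Expanding the binomial gives

$$\int_0^\infty(1+y/B)^Be^{-y}\,dy=\beta_B,\qquad\text{and hence}\qquad\int_0^\infty G(y)\,dy=\mu.\tag{6}$$

Put $y=\sum_b(x_b^{a'}-x_b^a)$ and $\xi_b=\tilde x_b^{a'}-\tilde x_b^a-\eta$. Then $\sum_b\xi_b\ge y-2B\eta$. The function $\xi\mapsto\log\phi((\xi-\ell)_+)$ is concave and nonincreasing on $\mathbb R$. By independence of the trials and Jensen's inequality,

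$$\Pr\bigl[\sigma\text{ is not marked in }(a,a')\bigr]=\prod_b\phi\bigl((\xi_b-\ell)_+\bigr)\le G(y-2B\eta).\tag{7}$$

This inequality is the reason why advancing the trials at unequal speeds does not help.

### 4.4 Derivation of the Lower Bounds

**Proof of Theorem 1(a).** Fix $0<\varepsilon<1/5$, and set

$$q=\lceil\varepsilon^{-2}\rceil,\qquad h=\varepsilon\mu,\qquad \eta=h/B.$$

Consider a fixed chain whose coordinate sum increases by $h$ at each step, and a fixed synapse $\sigma$.

Put $a_0=0$. Given $a_v\le q$, let $a_{v+1}$ be the least $a\le q$ such that $\sigma$ is marked in $(a_v,a)$. If there is none, put $a_{v+1}=q+1$ and stop. The increments of this sequence add up to $q+1$, and there are at most $Z_\sigma+1$ of them.

For $a\le q$, the event $a_v=a$ depends only on spikes at positions below $\tilde x_b^a$ in each trial $b$. Marks in intervals starting at $a$ depend only on spikes above these positions, and are therefore independent of that event. By (7), conditionally on $a_v=a$, the next increment exceeds an integer $c\ge0$ with probability at most $G((c-2)h)$. If $a+c>q$, this probability is zero and the bound still holds.

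By (6), the conditional mean of each increment is at most

$$\sum_{c\ge0}G((c-2)h)\le3+\frac{\mu}{h}=3+\frac1\varepsilon.$$

Summing over the increments gives $q+1\le(3+1/\varepsilon)(\mathbb EZ_\sigma+1)$. Since $q\varepsilon^2\ge1$, it follows that

$$\mathbb EZ_\sigma-\varepsilon\ge\frac{q\varepsilon}{1+3\varepsilon}-2\ge q\varepsilon(1-5\varepsilon).\tag{8}$$

Now take a generic raster for which the conclusion of Lemma 8 holds, and any exact algorithm. Cut its progress into $\lfloor Br/(qh)\rfloor$ consecutive epochs of length $qh$, discarding the remainder. Sampling the schedule at steps of $h$ gives one chain per epoch.

In an epoch, each synapse $\sigma$ is due in $Z_\sigma$ disjoint windows whose endpoints lie on the chain. There are at most $q^2$ possible windows. By Lemma 7, at most $q^2M$ pairs of a synapse and a window are due but unread. The remaining pairs counted by $\sum_\sigma Z_\sigma$ correspond to distinct reads. By Lemma 8 and (8), the epoch therefore contains at least

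$$q\varepsilon(1-5\varepsilon)N(N-1)-q^2M$$

reads. Summing over epochs and using (3) gives at least $(1-5\varepsilon-o(1))N^2Br/\mu$ reads. Since $N^2Br=NS$ and $\varepsilon$ is arbitrary, the claim follows. ∎

**Proof of Theorem 2(a).** We first show that $G(\mu)\le e^{-\pi/4}$. Let

$$H(y)=y-B\log(1+y/B),$$

and let $Y\ge0$ satisfy $\Pr[Y>y]=e^{-H(y)}$. Then $\mathbb EY=\beta_B$ by (6), and $H(Y)$ is exponentially distributed with mean one.

We have $H'=y/(B+y)$, $H''=B/(B+y)^2$ and $H\le y^2/(2B)$. Thus $2HH''\le(H')^2$, which means that $\sqrt H$ is concave. Jensen's inequality gives

$$\sqrt{H(\beta_B)}\ge\mathbb E\sqrt{H(Y)}=\frac{\sqrt\pi}{2}.$$

Hence $G(\mu)=e^{-H(\beta_B)}\le e^{-\pi/4}$.

Apply Lemma 8 with $q=1$ and $\eta=\varepsilon\mu/B$. By (7), with high probability every window of length $(1+2\varepsilon)\mu$, on every schedule, has at least $(1-e^{-\pi/4}-\varepsilon)N(N-1)$ due synapses. By Lemma 7, the number of reads in the window is at least this number minus $M$. There are $\lfloor Br/((1+2\varepsilon)\mu)\rfloor$ disjoint windows of this length. Sum over them and let $\varepsilon\to0$. ∎

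**Proof of Theorem 2(b).** Take $q=1$, $\ell=0$, $\eta=B^{-1/2}$ and windows of length $3\sqrt B$. The intervals in (5) have lengths $\xi_b^+=(\xi_b)_+$ with $\sum_b\xi_b^+\ge\sqrt B$. The Cauchy–Schwarz inequality gives $\sum_b(\xi_b^+)^2\ge1$.

Trial $b$ marks $(j,i)$ if $j$ fires in the first half of its interval and $i$ fires in the second half. This has probability at least $\gamma^2\min\{(\xi_b^+)^2/4,1\}$. These probabilities sum to at least $\gamma^2/4$. Each synapse is therefore marked with probability at least $1-e^{-\gamma^2/4}\ge\gamma^2/5$.

Lemmas 7 and 8 give at least $(\gamma^2/5-\varepsilon)N(N-1)-M$ reads in each of $\lfloor r\sqrt B/3\rfloor$ disjoint windows. Sum over them and let $\varepsilon\to0$. ∎

### 4.5 Analysis of the Algorithms

**Proof of Theorem 1(b).** After step 1, the vector $A_{ib}$ contains the contribution of every emitted error of trial $b$ from a neuron other than $i$. Step 2 therefore evaluates (1). The algorithm uses $4NB+\lfloor M/2\rfloor+O(1)\le M$ registers for large $N$.

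Fix a synapse $(j,i)$. Each read of it in step 1 is caused by a spike of $j$ followed by a spike of $i$ in one trial, both after the previous service. These pairs span disjoint intervals of positions.

Extend the Poisson processes to $[0,\infty)$. Put $U_0=0$, and let $U_{v+1}$ be the first position by which some trial contains such a pair entirely after $U_v$. By induction, the $v$th read in step 1 occurs no earlier than $U_v$. The number of these reads is thus at most $Q=\max\{v:U_v\le r\}$.

By the strong Markov property, the increments $U_{v+1}-U_v$ are independent with survival function $\phi(u)^B$. Their mean is $\beta_B/B$ by (6). Moreover, $U_{Q+1}$ is no later than the completion of the first pair lying entirely after $r$. Wald's identity gives

$$\frac{\beta_B}{B}(\mathbb EQ+1)=\mathbb EU_{Q+1}\le r+\frac{\beta_B}{B}.$$

So $\mathbb EQ\le Br/\beta_B$, and step 1 costs at most $NS/\beta_B$ reads in expectation.

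Step 3 costs at most $N^2S/\lfloor M/2\rfloor$ reads in expectation. This is $o(NS/\beta_B)$, because $NB=o(M)$ and $\beta_B\le B+1$.

By (2), a spike $k$ of neuron $i$ in trial $b$ contributes $-\kappa_k\cdot\Lambda_{jb}$ to gradient entry $(j,i)$, where $\Lambda_{jb}$ is taken when that spike is reached. For a buffered spike, this value can be recovered from the current $\Lambda_{jb}$ by subtracting the later buffered contributions. Before each emptying of the buffer, and once at the end, we can therefore compute the increment of each gradient entry in turn and add it to the output. This takes at most $N^2(1+S/\lfloor M/2\rfloor)=o(NS/\beta_B)$ additions to the output in expectation, and no reads. ∎

**Proof of Theorem 3.** Put $L=\lceil N\sqrt{2/B}\rceil$. Cut each trial into blocks of $L$ consecutive spikes, the last of which may be shorter. In round $v$, process the $v$th block of every trial.

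Regard $\Lambda$ as an $N\times2B$ matrix, and set $w_{ii}=0$. At the start of each round, compute $A=W^\top\Lambda$. For a spike $k$ of neuron $i$ in trial $b$, evaluate

$$s_ke_k=g_k+\kappa'_k\cdot A_{ib}+\rho_k\cdot\Lambda_{ib}+\sum_{\substack{m<k\text{ in the same block}\\ n(m)\ne i}}w_{n(m)i}\,(\kappa'_k\cdot p_m)\,e_m,$$

and then add $e_kp_k$ to $\Lambda_{ib}$. This is recursion (1), and it uses $O(NB+L)=O(NB)$ registers.

In the first round $A=0$. In each later round, $A$ can be computed by reading every weight once. The total number of reads is at most

$$\frac{S_0}{L}N^2+BS_0\frac{L-1}{2}\le\sqrt{2B}\,NS_0.$$

For the gradient, treat the pairs in (2) that lie in one block directly. For the other pairs, let $\Gamma_{ib}$ be the sum of $\kappa_k$ over the spikes of $i$ in the current block of trial $b$. These pairs contribute the off-diagonal entries of $-\Lambda\Gamma^\top$, with $\Lambda$ taken at the start of the round.

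Each round thus needs two matrix products, each with dimensions $N,N,2B$ in some order. By [21], an $N\times N^{0.321}$ matrix and an $N^{0.321}\times N$ matrix can be multiplied in $N^{2+o(1)}$ operations. The exponent is unchanged when the three dimensions are permuted [22]. For $B\le N^{0.32}$, the total number of operations is therefore

$$O(BS_0L)+(1+S_0/L)N^{2+o(1)}=\sqrt B\,S_0N^{1+o(1)}+N^{2+o(1)}.\qquad∎$$

**Proof of Corollary 4.** For large $N$ we have $B\le N$ and $r\ge B^{-1/2}$, so $Nr\ge\sqrt N$. By a Chernoff bound, with high probability every trial has between $Nr/2$ and $2Nr$ spikes.

Simulate an arithmetic algorithm by keeping all its values in a coded store and using two registers. Each operation costs at most two reads. Each emission costs at most one, and there are at most $2S=o(NS/\beta_B)$ emissions. Theorem 2(a) gives the lower bound, since $(1-e^{-\pi/4})/2>0.27$.

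For the upper bound, apply Theorem 3 with $S_0=2Nr$. The term $N^{2+o(1)}$ is absorbed because $r\sqrt B\to\infty$. ∎

### 4.6 Delayed Spikes

**Proof of Theorem 5.** With a delay, the argument of $K$ and $K'$ in (1) and (2) becomes $t_m-t_k-d$, and both functions vanish for negative arguments. The reset term is unchanged. Almost surely no spike coincides with an arrival, and no positive argument is the zero of $K'$. Lemma 6 still holds: include the arrival times when forming the gaps, and return the neurons to rest after arrivals as well as after spikes.

*Lower bound.* In the definitions of due and marked synapses, additionally require $u'-u>\delta$. The proofs of Lemmas 7 and 8 are unchanged. Shifting the spike train of $i$ by $\delta$ shows that an interval of length $x$ contains no such pair with probability $\phi((x-\delta)_+)$. Hence (7) holds with $\delta$ in place of $\ell$. The proof of Theorem 1(a) now gives $(1-o(1))NS/\mu$ reads.

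*Upper bound.* Define $\kappa_k$ and $\kappa_k'$ using $t_k+d$ in place of $t_k$. Make two changes to Algorithm 1.

1. In step 1, serve a synapse only if a pending error of the current trial lies more than $\delta$ behind the current position.
2. When serving $(j,i)$, credit each contribution $w_{ji}e_mp_m$ to the first spike of $i$ in the same trial that lies more than $\delta$ beyond spike $m$. Discard it if there is no such spike. Add a spike's accumulated credit to $A_{ib}$ just before its step 2.

The credited spike cannot have been emitted already, since it would have triggered the service. The algorithm therefore evaluates the delayed recursion.

At position $x$, a spike holding credit either lies in $[x,x+\delta]$ or is the first spike of its train after $x+\delta$. Except with probability at most $(r+1)e^{-NB/3}=o(1)$, each interval between consecutive integers contains at most $2NB$ spikes. Since $\delta\le1$, the credits then occupy $O(NB)$ registers.

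In the renewal argument, the increments now have survival function $\phi((u-\delta)_+)^B$ and mean $\mu/B$. Step 1 costs at most $NS/\mu$ reads in expectation. Step 3 costs $o(NS/\mu)$, because $\mu=O(B)$.

Let $R_*$ be the number of reads of this procedure divided by $NS/\mu$. We have shown that $\mathbb ER_*\le1+o(1)$. With high probability the procedure fits into $M$ registers, and then the lower bound gives $R_*\ge1-o(1)$. Since $R_*\ge0$, it follows that $\mathbb E(1-R_*)_+\to0$, and hence that $\mathbb E(R_*-1)_+\to0$. Thus $R_*\to1$ in probability. ∎
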